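# Symbolic Abstractions of Networked Control Systems: Size Linear in the Delay, Completeness up to a Fixed Relative Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani, Mazo, Khaled and Abate construct a symbolic model of a networked control system (NCS) from a symbolic model of its plant. Their model is at least exponentially large in the delay bounds, and their controller refinement requires constant delays. This paper gives a smaller construction that admits refinement under time-varying delays and out-of-order arrivals. We assume bounded integer delays, time-stamped measurements that all reach the controller, and a plant abstraction with $n$ states and $m$ inputs that simulates the plant under equal inputs. For a maximal round-trip delay $B\ge1$ and any integer $p\ge1$, our model has at most $np\,m^{\lceil (B-1)/p\rceil+1}$ states. It is sound for every specification on output sequences. Relative to the plant abstraction, it is complete for every specification that remains enforceable when the maximal actuator delay grows by $p-1$ steps. A fixed relative delay margin therefore gives a size linear in $B$. For worst-case nondeterministic plants, any specification-independent model with these two properties needs $n\,m^{\lfloor B/p\rfloor}$ states, which equals our bound when $p=1$. For a finite plant and a deterministic parity specification with $s$ states, we also show that enforceability no longer depends on the delay bounds once the actuator jitter reaches $6ns$.

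## 1. Introduction

In a networked control system, measurements and commands pass through a channel that quantizes, delays and reorders them. The controller acts on old measurements, and it may not know which of its commands the actuator is applying. Stability under these effects is well studied; see for example [CvdWHN09]. Requirements in linear temporal logic or given by automata are usually treated with *symbolic models* [Tab09]. A finite system replaces the continuous one, a game is solved on it, and the solution is refined to a controller for the original system.

Symbolic models of NCS were developed by Borri, Pola and Di Benedetto, for a loop with one message in transit at a time [BPD19]. Zamani, Mazo, Khaled and Abate [ZMKA18] allow periodic transmissions that overtake one another. Their main result, Theorem 5.1, lifts approximate simulation relations between a plant and its abstraction to the corresponding networked systems. Two obstacles to its use remain. First, the model stores past states, past inputs and individual packet delays, so its size is at least exponential in the delay bounds. Second, the controller cannot observe the state of this model. Refinement is obtained by making the delays constant with buffers, one of them at the actuator. Synthesis under partial information is left open there.

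In this article we address both obstacles. Consider a plant abstraction with $n$ states and $m$ inputs that simulates the plant under equal inputs. Suppose that delays are bounded integers and that all time-stamped measurements arrive. Let $B\ge1$ be the maximal round-trip delay. Theorem 5.1 below gives, for every $p\ge1$, a model with at most
$$np\,m^{\lceil (B-1)/p\rceil+1}$$
states. Its strategies refine to controllers that use only delayed, quantized measurements. No acknowledgments or actuator buffer are needed, and the abstraction may be nondeterministic. If the abstraction is also approximately bisimilar to the plant under equal inputs, the model has a solution, up to the abstraction precision, whenever some controller tolerates $p-1$ further steps of actuator delay. Taking $p$ proportional to $B$ replaces exponential growth in the delay by linear growth. Taking $p=1$ gives completeness with no delay margin.

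Theorem 7.1 shows that this tradeoff is essentially optimal among specification-independent models, in the worst case over nondeterministic plants. The bounds agree for $p=1$ and differ by a factor of at most $pm^2$ in general. Theorem 6.1 shows that, for a finite plant and a fixed parity specification, one model of polynomial size decides enforceability exactly for all networks with sufficiently large actuator jitter.

## 2. Notations and Basic Concepts

### 2.1. Notations

We write $\mathbb N$ and $\mathbb N_0$ for the positive and the nonnegative integers, and $[a;b]=[a,b]\cap\mathbb Z$. For a relation $R$, put $R(x)=\{q\mid (x,q)\in R\}$.

Let $(Y,\mathsf d)$ be a metric space. A *specification* is a set $\Omega\subseteq Y^\omega$ of infinite sequences. Its $\varepsilon$-enlargement is
$$\Omega^\varepsilon=\{y\in Y^\omega\mid \text{some }y'\in\Omega\text{ has }\mathsf d(y_t,y'_t)\le\varepsilon\text{ for all }t\}.$$

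### 2.2. Control systems

The motivating plants are forward complete control systems $\Sigma:\dot\xi=f(\xi,\upsilon)$, with $f$ locally Lipschitz in the state. The input takes values in a finite set $U$ and is constant on sampling intervals of length $\tau$. We denote by $\xi_{xu}(\tau)$ the state reached from $x$ after one interval with input $u$. No stability property is assumed.

## 3. Systems & Approximate Equivalence Notions

We use the framework of [Tab09].

**Definition 3.1.** A *system* $S=(X,X_0,U,\to,Y,H)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, transitions $\to\ \subseteq X\times U\times X$, and an output map $H$ from $X$ to a metric space $Y$. The $u$-successors of $x$ form the set $\mathbf{Post}_u(x)$. An input is *admissible* at $x$ if this set is nonempty, and every state is assumed to have an admissible input. A *plant* is a system in which all inputs are admissible at all states.

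The sampled control system $S_\tau(\Sigma)$, with $\mathbf{Post}_u(x)=\{\xi_{xu}(\tau)\}$ and any chosen initial set and output map, is a plant. Plants may also be nondeterministic.

A *strategy* assigns to each finite state sequence an input admissible at its last state. It *enforces* $\Omega$ if every infinite run that starts in $X_0$ and follows the strategy has its output sequence in $\Omega$.

**Definition 3.2.** Let $S_a,S_b$ have the same output space. Let $R\subseteq X_a\times X_b$ relate each initial state of $S_a$ to some initial state of $S_b$, and suppose that related states have outputs at distance at most $\varepsilon$. Consider the following conditions, each required for all $(x_a,x_b)\in R$.

1. Each successor of $x_a$ is related to some successor of $x_b$, regardless of inputs.
2. For each $u_a$ admissible at $x_a$ there is $u_b$ admissible at $x_b$ such that each $x_b'\in\mathbf{Post}_{u_b}(x_b)$ has some $x_a'\in\mathbf{Post}_{u_a}(x_a)$ with $(x_a',x_b')\in R$.
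3. Both systems are plants with input set $U$, and for each $u\in U$ and $x_a'\in\mathbf{Post}_u(x_a)$ there is $x_b'\in\mathbf{Post}_u(x_b)$ with $(x_a',x_b')\in R$.

If some such $R$ satisfies condition 1, 2 or 3, we write $S_a\preceq_{\mathcal S}^\varepsilon S_b$, $S_a\preceq_{\mathcal{AS}}^\varepsilon S_b$ or $S_a\sqsubseteq^\varepsilon S_b$, respectively.

Condition 3 is the equal-input condition adopted in [ZMKA18, Section 5.1]. Abstractions of this kind are constructed in [GPT10, ZPMT12, RWR17]. For the incrementally stable systems of [GPT10], the relation holds in both directions.

## 4. Models of Networked Control Systems

An NCS $\widetilde\Sigma$ consists of a plant $S$, an initial actuator value $\bar u\in U$, and two channels. Time is counted in sampling periods. The sample $x_k$ and the control packet $u_k$ are sent at time $k$. They suffer arbitrary nonnegative delays
$$N_k^{\rm sc}\in[N^{\rm sc}_{\min};N^{\rm sc}_{\max}],\qquad N_k^{\rm ca}\in[N^{\rm ca}_{\min};N^{\rm ca}_{\max}].$$
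Control packets with $k<0$ carry $\bar u$. As in [CvdWHN09, ZMKA18], the zero-order hold applies the newest packet it has received:
$$x_{t+1}\in\mathbf{Post}_{u_{k^*(t)}}(x_t),\qquad k^*(t)=\max\{k\mid k+N_k^{\rm ca}\le t\}.\tag{4.1}$$
Throughout the paper,
$$A=N^{\rm sc}_{\max}+N^{\rm ca}_{\min},\qquad B=N^{\rm sc}_{\max}+N^{\rm ca}_{\max}.$$
We call $B-A$ the *actuator jitter*.

### 4.1. Architecture of the controller

A *network controller* computes $u_k$ from $k$, the time-stamped samples received so far, and their arrival times. It sends $\bar u$ until a first sample arrives. It may store late samples, and its memory is unrestricted. It is never told the delays $N^{\rm ca}_k$ or the applied inputs.

A specification is *enforceable on* $\widetilde\Sigma$ if some network controller keeps the sequence $(H(x_t))_{t\ge0}$ in it for all initial states, delays and plant transitions.

### 4.2. Describing NCS by a single channel

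An *$[A,B]$-schedule* is a nondecreasing map $\pi:\mathbb N_0\to\mathbb Z$ with $t-B\le\pi(t)\le t-A$. Let $C$ map finite state sequences to $U$. The trajectories of the *$[A,B]$-loop* of $S$ under $C$ are the sequences with $x_0\in X_0$ and
$$u_t=C(x_0,\dots,x_t),\qquad x_{t+1}\in\mathbf{Post}_{u_{\pi(t)}}(x_t),\tag{4.2}$$
where $\pi$ is any $[A,B]$-schedule and $u_k=\bar u$ for $k<0$. The map $C$ enforces $\Omega$ in the loop if all these trajectories have outputs in $\Omega$.

**Lemma 4.1.** *A specification is enforceable on $\widetilde\Sigma$ if and only if it is enforceable in the $[A,B]$-loop of $S$. A loop controller $C$ is implemented by sending $\bar u$ before time $N^{\rm sc}_{\max}$, and $C(x_0,\dots,x_t)$ at time $t+N^{\rm sc}_{\max}$.*

See the Appendix for the proof.

For comparison, let $\mathcal L(S)$ denote the NCS model of [ZMKA18, Section 4.2], with positive delay bounds. Its state lists recent plant states, packets and delays. Its input is the next packet, and its output is the current plant output. We use three properties that are immediate from its definition.

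- Every $x_0\in X_0$ gives an initial state in which all stored packets equal $\bar u$.
- Repeating the last packet is always admissible, and all packets are admissible from time $N^{\rm sc}_{\max}$ on.
- Along its runs the plant state obeys (4.1).

## 5. Symbolic Models for NCS

We now give the construction and the main result. The model changes its command only every $p$ steps. It attributes each plant transition to the *oldest* pending command that could have caused it.

Let $S$ be a plant, $0\le A\le B$, $B\ge1$ and $p\in\mathbb N$. Define $\mathcal K_p(S,A,B)$ as the reachable part of the following system.

- The states are $(x,\theta,r_1,\dots,r_B)\in X\times[0;p-1]\times U^B$, with output $H(x)$.
- The initial states are $(x_0,0,\bar u,\dots,\bar u)$ with $x_0\in X_0$.
- An input $u\in U$ is admissible exactly when $\theta=0$ or $u=r_1$.
- Given an admissible $u$, put $r_0=u$. For each $x'\in\bigcup_{i\in[A;B]}\mathbf{Post}_{r_i}(x)$ there is one $u$-successor $(x',\theta+1\bmod p,r'_1,\dots,r'_B)$, given by
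$$j=\max\{i\in[A;B]\mid x'\in\mathbf{Post}_{r_i}(x)\},\qquad r'_{i+1}=r_{\min\{i,j\}}\quad(0\le i<B).\tag{5.1}$$

The entry $r_i$ represents the command of age $i$. Commands older than $j$ can no longer be applied, so (5.1) overwrites them with $r_j$. No delay is stored.

**Theorem 5.1.** *Let $\widetilde\Sigma$ be an NCS as in Section 4, with plant $S$ and $B\ge1$. Let $S_{\mathsf q}$ be a plant with $n$ states and $m$ inputs such that $S\sqsubseteq^\varepsilon S_{\mathsf q}$ through a relation $R$. For $p\in\mathbb N$, put $S_*=\mathcal K_p(S_{\mathsf q},A,B)$. The following hold, with $\Omega$ an arbitrary specification.*

*(i) (Size.) $S_*$ has at most $np\,m^{\lceil(B-1)/p\rceil+1}$ states.*

*(ii) (Soundness.) Every strategy enforcing $\Omega$ on $S_*$ refines to a network controller enforcing $\Omega^\varepsilon$ on $\widetilde\Sigma$. This controller uses a sample $x_k$ only through the set of symbols $R(x_k)$.*

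*(iii) (Completeness.) Let $S'$ be a plant with $S_{\mathsf q}\sqsubseteq^{\varepsilon'}S'$. Suppose that $\Omega$ is enforceable on the NCS with plant $S'$ and with $N^{\rm ca}_{\max}$ increased by $p-1$. Then $\Omega^{\varepsilon'}$ is enforceable on $S_*$.*

*(iv) (Simulation relations.) If the delay bounds are positive and every initial state of $S_{\mathsf q}$ is related to an initial state of $S$, then*
$$S_*\preceq_{\mathcal{AS}}^\varepsilon\mathcal L(S)\preceq_{\mathcal S}^\varepsilon S_{\mathsf q}.$$

See the Appendix for the proof.

In (iii) one can always take $S'=S_{\mathsf q}$ and $\varepsilon'=0$. One can also take a perturbed plant that simulates the abstraction, as in the robust completeness results of [Liu17]. The choice $S'=S$ gives the following.

**Corollary 5.2.** *In Theorem 5.1, suppose also that $S_{\mathsf q}\sqsubseteq^\varepsilon S$. Fix $\gamma\in(0,1]$ and let $p=\lfloor\gamma B\rfloor+1$. Then $S_*$ has at most*
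$$n(B+1)\,m^{\lceil1/\gamma\rceil+1}$$
*states. If $\Omega$ is enforceable on $\widetilde\Sigma$ after $N^{\rm ca}_{\max}$ is increased by $\lfloor\gamma B\rfloor$, then some strategy enforces $\Omega^\varepsilon$ on $S_*$, and its refinement enforces $\Omega^{2\varepsilon}$ on $\widetilde\Sigma$.*

See the Appendix for the proof.

**Remark 5.3.** Part (iv) provides the two relations of [ZMKA18, Theorem 5.1], with $S_*$ and $S_{\mathsf q}$ in place of $\mathcal L(S_{\mathsf q})$. These relations alone do not make a model useful, since they survive if the controller is deprived of all choice. Part (iii) is what makes the size bound meaningful.

### 5.1. The role of equal inputs

Theorem 5.1 of [ZMKA18] is stated for general alternating simulations, in which the matching input may depend on the state. Its proof uses one matching input for all related states, as the equal-input condition guarantees. Some restriction of this kind is needed.

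**Example 5.4.** Take $\dot\xi=\upsilon$ on $\mathbb R$, with $U=\{-1,1\}$, $\tau=1$, and output $\lfloor x\rfloor\bmod3$ under the discrete metric. Let $S_{\mathsf q}$ have states $0,1,2$, the identity output, and two inputs:
$$\alpha:\ 0\to1,\ 1\to0,\ 2\to0,\qquad\beta:\ 0\to2,\ 1\to2,\ 2\to1.$$
All states are initial. In each system, the two inputs lead from any residue to the two other residues. Hence $S_{\mathsf q}\preceq^0_{\mathcal{AS}}S_\tau(\Sigma)\preceq^0_{\mathcal S}S_{\mathsf q}$.

Let $1\le N^{\rm ca}_{\min}<N^{\rm ca}_{\max}$. In $\mathcal L(S_{\mathsf q})$, starting at $0$ with all packets equal to $\alpha$ avoids the output $2$ forever. In $\mathcal L(S_\tau(\Sigma))$, the network can apply one packet twice in succession, and the plant then visits all three residues. Therefore $\mathcal L(S_{\mathsf q})\preceq^0_{\mathcal{AS}}\mathcal L(S_\tau(\Sigma))$ fails.

## 6. Symbolic Controller Synthesis and Refinement

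### 6.1. Symbolic controller synthesis

Synthesis on $S_*$ is a game of perfect information. If $\Omega$ is given by a deterministic parity automaton, one solves the parity game on its product with $S_*$. Our convention is that a run is accepted when the largest priority occurring infinitely often is even.

For large jitter, the delay margin and the dependence on $B$ can both be removed. Let $G$ be the product of a plant with $n$ states and a deterministic parity automaton with $s$ states that reads the plant outputs. A *$u$-path* of $G$ is a finite path whose edges all have input $u$. Call $\ell\in\mathbb N$ a *shortening length* if each nonempty $u$-path can be replaced by a nonempty $u$-path that has at most $\ell$ edges, the same endpoints and the same largest priority.

The value $\ell=2ns$ always works. Keep the first edge, split the remainder at a vertex of largest priority, and erase the cycles in both parts.

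**Theorem 6.1.** *Let $S$ be a plant with $n$ states and $m$ inputs, and fix $\bar u$. Let $\Omega$ be accepted by a deterministic parity automaton with $s$ states, and let $\ell$ be a shortening length, for example $2ns$. The following are equivalent.*

*(a) $\Omega$ is enforceable on the NCS with plant $S$ for some delay bounds with actuator jitter at least $3\ell$.*

*(b) For every choice of delay bounds, $\Omega$ is enforceable on the NCS with plant $S$, by a controller that may depend on the bounds.*

*(c) $\Omega$ is enforceable on $\mathcal K_{3\ell}(S,0,3\ell)$, a system with at most $3\ell nm^2$ states.*

See the Appendix for the proof.

**Remark 6.2.** In this setting, suppose that $N^{\rm sc}_{\max}=N^{\rm ca}_{\min}=0$ and that $\Omega$ is enforceable without delay. Let $B^*$ be the supremum of the tolerable values of $N^{\rm ca}_{\max}$. For fixed $\gamma\in(0,1]$, it can be approximated by solving polynomially many parity games of polynomial size.

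Test $\mathcal K_{\lfloor\gamma B\rfloor+1}(S,0,B)$ for each $B\in[1;6ns]$. Let $\widehat B$ be the largest successful value, or $0$ if there is none. If $\widehat B=6ns$, then $B^*=\infty$ by Theorems 5.1(ii) and 6.1. Otherwise the test at $\widehat B+1$ fails, and Theorem 5.1(ii)–(iii) gives
$$\widehat B\le B^*<(1+\gamma)(\widehat B+1).$$

### 6.2. Symbolic controller refinement

Let $S_a\sqsubseteq^\varepsilon S_b$ through $R$. The following *tracking rule* builds a run of $\mathcal K_p(S_b,A,B)$ from states $x_0,x_1,\dots$ of $S_a$ and admissible commands $u_0,u_1,\dots$. All choices are resolved in a fixed way.

1. Start in an initial state whose first component lies in $R(x_0)$.
2. In state $(q,\theta,r_1,\dots,r_B)$ at time $t$, put $r_0=u_t$. Find the largest $j\in[A;B]$ with
$$\mathbf{Post}_{r_j}(q)\cap R(x_{t+1})\ne\emptyset.$$
Choose $q'$ in this intersection and move to the $u_t$-successor with first component $q'$.

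The refined controller puts the received samples in order, applies this rule with $S_a=S$ and $S_b=S_{\mathsf q}$, and evaluates the strategy on the tracked run. It has finite memory whenever the strategy does, and it never integrates the plant dynamics. The rule may misidentify the applied packet. However, it never selects a packet newer than the true one, so it never excludes a behavior that the network can still produce.

## 7. Space Complexity Analysis

The bound on the number of states in [ZMKA18, Section 7] is
$$(n+1)^{N^{\rm sc}_{\max}}\,m^{N^{\rm ca}_{\max}}\,(N^{\rm sc}_{\max}-N^{\rm sc}_{\min}+1)^{N^{\rm sc}_{\max}}\,(N^{\rm ca}_{\max}-N^{\rm ca}_{\min}+1)^{N^{\rm ca}_{\max}}.\tag{7.1}$$
The bound in Theorem 5.1 is linear in $n$, and in Corollary 5.2 the delays have left the exponent. If $S_{\mathsf q}$ has at most $K$ successors per state and input, then $S_*$ has at most $m^2K$ transitions per state. The number of transitions in Corollary 5.2 is therefore also linear in $B$.

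The next theorem applies to arbitrary models, whatever their states, inputs and nondeterminism.

**Theorem 7.1.** *Let $m,g\ge2$ be integers and $n=gm^2$. There is a nondeterministic plant $S^\circ$ with $n$ states and $m$ inputs that has the following property. Let $0\le A\le B$, $B\ge1$ and $p\in\mathbb N$. Let $M$ be a system with the output space of $S^\circ$ such that, for every $\omega$-regular specification $\Omega$:*

- *(S) if $\Omega$ is enforceable on $M$, it is enforceable in the $[A,B]$-loop of $S^\circ$;*
- *(C) if $\Omega$ is enforceable in the $[A,B+p-1]$-loop of $S^\circ$, it is enforceable on $M$.*

*Then $M$ has at least $n\,m^{\lfloor B/p\rfloor}$ states.*

See the Appendix for the proof.

By Lemma 4.1 and Theorem 5.1, $\mathcal K_p(S^\circ,A,B)$ satisfies (S) and (C). For $p=1$, the least possible number of states is thus exactly $nm^B$, whatever the jitter. For general $p$, the construction is within a factor $pm^2$ of the optimum. In particular, a model of size polynomial in $B$ is impossible in general without a delay margin.

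## 8. Example

The robot in [ZMKA18, Section 8] uses a $64\times64$ grid and nine inputs, so we take $n=4096$ and $m=9$. Let the delays in both channels range over $[1;10]$, which gives $B=20$. The table evaluates the upper bounds above. Its entries are not measured sizes, and they ignore compression by decision diagrams.

| Model | Bound on states (rounded) | Actuator delays in Theorem 5.1(iii) |
|---|---|---|
| $\mathcal L(S_{\mathsf q})$, by (7.1) | $4.6\times10^{65}$ | not applicable |
| $p=1$ | $5.0\times10^{22}$ | $[1;10]$ |
| $p=3$ | $5.3\times10^{11}$ | $[1;12]$ |
| $p=5$ | $1.2\times10^{9}$ | $[1;14]$ |
| $p=10$ | $3.0\times10^{7}$ | $[1;19]$ |

Each of the last four models is sound for the given time-varying delays.

## 9. Relationship to Adjacent Work

The network architecture and the idea of building the NCS model from a plant abstraction are due to [ZMKA18]. That construction was extended to feedback refinement relations in [KRZ16] and implemented in [KRZ18]. Both retain the stored histories and refine controllers by prolonging delays. The models of [BPD19] cover further network effects, with a single message in transit. The controllers of [MU17] predict the set of possible abstract states. To our knowledge, these works contain neither a completeness guarantee for a model of size polynomial in the delay nor a lower bound over all models.

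For constant delays, storing a queue of pending inputs is a standard reduction [CFL+21, Zim17]. The system $\mathcal K_1(S,B,B)$ is this known reduction. The paper [CFL+21] also treats reordering and bounded loss through constant delays. Here the network decides which command is applied, and this decision is hidden from the controller. Keeping only the oldest explanation is in the spirit of the knowledge and antichain constructions of [Rei84, CDHR06]. The point of (5.1) is that it costs no states beyond those of the constant-delay queue.

Holding inputs for a dwell time is familiar in symbolic control [GPT10]. Completeness against a slightly stronger adversary follows the viewpoint of [Liu17], which enlarges disturbances. Grouping moves at the price of extra delay appears in the block games of [HKT12, Zim17], where a block is an arbitrary word. Jitter allows us to use constant blocks, and this produces the exponent $B/p$.

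Copying specifications are used for memory lower bounds in [Zim17]. Our lower bound combines such a specification with an exchange of strategies, so that it applies to every sound and complete model. Summarizing a path by its endpoints and largest priority is also standard [KZ16]. For constant delays, the threshold beyond which enforceability stops changing can be exponential in the size of the game [FKWZ25]. Theorem 6.1 gives a linear threshold for jitter.

## 10. Discussion and Conclusions

For plant abstractions that simulate under equal inputs, we have constructed sound symbolic models of NCS with controller refinement under time-varying delays. Their size is linear in the delay when completeness relative to the abstraction is required only up to a fixed relative delay margin. With no margin, their size is the least possible in the worst case.

The lower bound uses a nondeterministic plant, and particular plants or specifications may admit smaller models. Every measurement must arrive within the delay bound, so losses in the sensor channel have to be repaired, for instance by repeating samples in later packets. Irrecoverable measurement losses, probabilistic delays and the remaining factor $pm^2$ are left open.

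## References

[BPD19] A. Borri, G. Pola, and M. D. Di Benedetto. Design of symbolic controllers for networked control systems. *IEEE Transactions on Automatic Control*, 64(3), 2019. arXiv:1404.0237.

[CDHR06] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. In *Computer Science Logic*, LNCS 4207, pages 287–302, 2006.

[CFL+21] M. Chen, M. Fränzle, Y. Li, P. N. Mosaad, and N. Zhan. Indecision and delays are the parents of failure—taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica*, 58(5):497–528, 2021.

[CvdWHN09] M. B. G. Cloosterman, N. van de Wouw, W. P. M. H. Heemels, and H. Nijmeijer. Stability of networked control systems with uncertain time-varying delays. *IEEE Transactions on Automatic Control*, 54(7):1575–1580, 2009.

[FKWZ25] M. Fränzle, P. Kröger, S. Winter, and M. Zimmermann. On the existence of reactive strategies resilient to delay. *Logical Methods in Computer Science*, 21(1), 2025. arXiv:2305.19985.

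[GPT10] A. Girard, G. Pola, and P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Transactions on Automatic Control*, 55(1):116–126, 2010.

[HKT12] M. Holtmann, Ł. Kaiser, and W. Thomas. Degrees of lookahead in regular infinite games. *Logical Methods in Computer Science*, 8(3), 2012.

[KRZ16] M. Khaled, M. Rungger, and M. Zamani. Symbolic models of networked control systems: A feedback refinement relation approach. In *54th Allerton Conference*, pages 187–193, 2016.

[KRZ18] M. Khaled, M. Rungger, and M. Zamani. SENSE: Abstraction-based synthesis of networked control systems. In *MeTRiD*, 2018.

[KZ16] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Logical Methods in Computer Science*, 12(3), 2016.

[Liu17] J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. In *Hybrid Systems: Computation and Control*, 2017.

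[Rei84] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.

[RWR17] G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Transactions on Automatic Control*, 62(4), 2017.

[Tab09] P. Tabuada. *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[Zim17] M. Zimmermann. Finite-state strategies in delay games. arXiv:1709.03539, 2017.

[ZMKA18] M. Zamani, M. Mazo Jr., M. Khaled, and A. Abate. Symbolic abstractions of networked control systems. *IEEE Transactions on Control of Network Systems*, 5(4), 2018. Numbering follows arXiv:1401.6396.

[ZPMT12] M. Zamani, G. Pola, M. Mazo Jr., and P. Tabuada. Symbolic models for nonlinear control systems without stability assumptions. *IEEE Transactions on Automatic Control*, 57(7):1804–1809, 2012.

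## 11. Appendix

**Proof of Lemma 4.1.** Write $a=N^{\rm ca}_{\min}$, $b=N^{\rm ca}_{\max}$ and $d=N^{\rm sc}_{\max}$. We first show that the maps $k^*$ in (4.1) are exactly the $[a,b]$-schedules. Each $k^*$ is nondecreasing. At time $t$, packet $t-b$ has arrived and no packet newer than $t-a$ has, so $k^*$ is an $[a,b]$-schedule.

Conversely, let $\pi$ be an $[a,b]$-schedule. Give a packet $k$ in the range of $\pi$ the delay $\min\{t\mid\pi(t)=k\}-k\in[a;b]$, and give all other packets the delay $b$. Packet $\pi(t)$ has arrived by time $t$. A packet $k>\pi(t)$ has not. This follows from monotonicity if $k$ is in the range of $\pi$, and from $k+b>\pi(t)+b\ge t$ otherwise. Thus $k^*=\pi$, and the maps $k^*-d$ are exactly the $[A,B]$-schedules.

Given a loop controller, the stated implementation is a network controller, because $x_0,\dots,x_t$ have arrived by time $t+d$. Its trajectories satisfy (4.2) with $\pi=k^*-d$.

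Given a network controller, set all sensor delays to $d$. It then sends $\bar u$ before time $d$, and its packet at time $t+d$ is a function $C(x_0,\dots,x_t)$. Every trajectory of the $[A,B]$-loop under $C$ is a trajectory of the controlled NCS. ∎

The next two lemmas apply to both finite and infinite runs.

**Lemma 11.1.** *Consider a run of $\mathcal K_p(S,A,B)$ from an initial state, with inputs $u_t$, first components $x_t$, and indices $j_t$ in (5.1). Put $u_k=\bar u$ for $k<0$, and define*
$$\lambda_{-1}=-B,\qquad\lambda_t=\max\{t-j_t,\lambda_{t-1}\}.$$
*Then $t\mapsto\lambda_t$ is an $[A,B]$-schedule, and $x_{t+1}\in\mathbf{Post}_{u_{\lambda_t}}(x_t)$. At time $t$,*
$$r_i=u_{\max\{t-i,\lambda_{t-1}\}}\qquad(0\le i\le B).\tag{11.1}$$
*An input is admissible at time $t$ exactly when $p$ divides $t$ or the input equals $u_{t-1}$.*

**Proof.** The sequence $\lambda$ is nondecreasing, and $\lambda_t\ge t-j_t\ge t-B$. Induction from $\lambda_{-1}\le-A$ gives $\lambda_t\le t-A$. Since $B\ge1$, we also have $\lambda_{t-1}\le t-1$ for all $t\ge0$. Hence (11.1) always holds for $i=0$.

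At time $0$, (11.1) holds for $i\ge1$ because both sides equal $\bar u$. If it holds at time $t$, then
$$r'_{i+1}=r_{\min\{i,j_t\}}=u_{\max\{t-i,\,t-j_t,\,\lambda_{t-1}\}}=u_{\max\{(t+1)-(i+1),\,\lambda_t\}},$$
which is (11.1) at time $t+1$.

Taking $i=j_t$ in (11.1) gives $r_{j_t}=u_{\lambda_t}$, and hence the claim about $x_{t+1}$. Taking $i=1$ gives $r_1=u_{t-1}$, and hence the claim about admissibility. ∎

**Lemma 11.2.** *Let $S_a\sqsubseteq^\varepsilon S_b$ through $R$. Let $u_k=\bar u$ for $k<0$, and let $u_t=u_{t-1}$ whenever $p$ does not divide $t$. Suppose that $x_0$ is initial in $S_a$ and that $x_{t+1}\in\mathbf{Post}_{u_{\pi(t)}}(x_t)$ for an $[A,B]$-schedule $\pi$. Then the tracking rule never fails. It yields a run of $\mathcal K_p(S_b,A,B)$ with inputs $u_t$ and first components $q_t\in R(x_t)$.*

**Proof.** We show by induction that the run exists up to time $t$, with $q_t\in R(x_t)$ and $\lambda_{t-1}\le\pi(t)$. For $t=0$ this follows from the initial condition on $R$ and from $\pi(0)\ge-B$.

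Assume the claim at time $t$. The input $u_t$ is admissible by Lemma 11.1. Put $i=t-\pi(t)\in[A;B]$. By (11.1) and the induction hypothesis, $r_i=u_{\pi(t)}$. Condition 3 of Definition 3.2 then shows that $\mathbf{Post}_{r_i}(q_t)$ meets $R(x_{t+1})$. The rule therefore finds an index $j\ge i$ and a state $q_{t+1}\in R(x_{t+1})$.

By maximality of $j$, no index $i'\in[j+1;B]$ has $q_{t+1}\in\mathbf{Post}_{r_{i'}}(q_t)$. So $j$ is the index $j_t$ of (5.1), and
$$\lambda_t=\max\{t-j,\lambda_{t-1}\}\le\pi(t).$$
Monotonicity of $\pi$ completes the induction. ∎

**Proof of Theorem 5.1.** *(i)* By Lemma 11.1, along any run $u_k$ depends only on $\lfloor k/p\rfloor$. We have
$$\lfloor\max\{t-i,\lambda_{t-1}\}/p\rfloor=\max\{\lfloor(t-i)/p\rfloor,\lfloor\lambda_{t-1}/p\rfloor\}.$$
By (11.1), $r_i$ therefore depends on $i$ only through $\lfloor(t-i)/p\rfloor$. The level sets of this quantity divide $[1;B]$ into at most $\lceil(B-1)/p\rceil+1$ intervals, which are determined by $\theta=t\bmod p$. There are $n$ first components, $p$ values of $\theta$, and $m$ choices for each interval.

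*(ii)* Let $\sigma$ enforce $\Omega$ on $S_*$. Define a loop controller by applying the tracking rule for $R$ and always using the input that $\sigma$ prescribes on the tracked history. On sequences for which the rule fails, use $\bar u$. This controller depends only on the sets $R(x_t)$.

By Lemma 11.2, applied to successive prefixes, the rule never fails on a trajectory of the $[A,B]$-loop of $S$. The tracked run follows $\sigma$, so its output lies in $\Omega$. Since $q_t\in R(x_t)$, the plant output lies in $\Omega^\varepsilon$. Lemma 4.1 supplies the network controller.

*(iii)* By Lemma 4.1, some $C$ enforces $\Omega$ in the $[A,B+p-1]$-loop of $S'$. We define a strategy on $S_*$. Apply the tracking rule for $S_{\mathsf q}\sqsubseteq^{\varepsilon'}S'$ to the first components $q_0,\dots,q_t$ of the current run. This gives a run of $\mathcal K_p(S',A,B)$ with first components $x_0,\dots,x_t$. Play
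$$u_t=C(x_0,\dots,x_{p\lfloor t/p\rfloor}).$$
These inputs change only at multiples of $p$, so they are admissible. Lemma 11.1 for $S_*$ shows that $(q_t)$ satisfies the hypothesis of Lemma 11.2. Hence tracking never fails.

Lemma 11.1 for the tracked run gives an $[A,B]$-schedule $\lambda$ with $x_{t+1}\in\mathbf{Post}_{u_{\lambda_t}}(x_t)$. Put $\pi(t)=p\lfloor\lambda_t/p\rfloor$. This map is nondecreasing and satisfies $\lambda_t-p+1\le\pi(t)\le\lambda_t$, so it is an $[A,B+p-1]$-schedule.

If $\lambda_t\ge0$, then $u_{\lambda_t}=C(x_0,\dots,x_{\pi(t)})$. If $\lambda_t<0$, then $\pi(t)<0$ and $u_{\lambda_t}=\bar u$. Thus $(x_t)$ is a trajectory of the $[A,B+p-1]$-loop under $C$, and its output lies in $\Omega$. The output of $(q_t)$ lies in $\Omega^{\varepsilon'}$.

*(iv)* Let $d=N^{\rm sc}_{\max}$. Consider pairs of finite runs of equal length with the following properties.

- The run of $S_*$ has inputs $u_0,u_1,\dots$.
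- The run of $\mathcal L(S)$ starts with stored packets $\bar u$ and has input $u_{k-d}$ at time $k$, where $u_k=\bar u$ for $k<0$.
- The initial plant states are related by $R$, and the later states of $S_*$ are obtained by step 2 of the tracking rule.

Relate the final states of every such pair. Pairs of length zero cover all initial states of $S_*$, by hypothesis. Related states have outputs at distance at most $\varepsilon$.

Take related states, a witnessing pair of length $t$, and an admissible input $u_t$ of $S_*$. Answer with $u_{t-d}$, which is admissible in $\mathcal L(S)$ by the properties listed in Section 4.2. After any resulting transition, the plant states satisfy the hypothesis of Lemma 11.2 with $\pi=k^*-d$. Tracking therefore gives a $u_t$-successor in $S_*$ that extends the witnessing pair. This proves the first relation.

For the second, relate a state of $\mathcal L(S)$ with current plant state $x$ to all $q\in R(x)$. Every transition of $\mathcal L(S)$ moves $x$ by a transition of $S$, which $S_{\mathsf q}$ can match. ∎

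**Proof of Corollary 5.2.** We have $\gamma B<p\le B+1$, so $\lceil(B-1)/p\rceil\le\lceil1/\gamma\rceil$. Theorem 5.1(i) gives the size. Apply part (iii) with $S'=S$, then part (ii) to $\Omega^\varepsilon$, and use $(\Omega^\varepsilon)^\varepsilon\subseteq\Omega^{2\varepsilon}$. ∎

**Proof of Theorem 6.1.** Apply Theorem 5.1 with $S=S_{\mathsf q}=S'$, the identity relation, zero sensor delay, actuator delays in $[0;3\ell]$, and $p=3\ell$. This gives the size bound and the implications (b)$\Rightarrow$(c)$\Rightarrow$(a).

Assume (a). By Lemma 4.1, some $C$ enforces $\Omega$ in an $[A,B]$-loop with $B-A\ge3\ell$. Put $C_0(x_0,\dots,x_t)=C(x_0,\dots,x_{t-A})$ for $t\ge A$, and let $C_0$ equal $\bar u$ for $t<A$. If $\pi$ is a $[0,3\ell]$-schedule, then $\pi-A$ is an $[A,B]$-schedule. Hence $C_0$ enforces $\Omega$ in the $[0,3\ell]$-loop.

Every $[A',B']$-schedule is a $[0,B']$-schedule. It therefore suffices to enforce $\Omega$ in the $[0,B']$-loop for arbitrary $B'$. Let $P=B'+1$. The new controller sends a constant value $z_h$ during round $h$, which consists of the times $hP,\dots,hP+P-1$. Put $z_{-1}=\bar u$.

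During round $h$, every $[0,B']$-schedule selects packets from round $h-1$ or round $h$. At the last step it selects a packet from round $h$. The path of $G$ observed in this round is thus a possibly empty $z_{h-1}$-path followed by a nonempty $z_h$-path.

At the end of the round, the controller chooses any decomposition of this form and shortens its nonempty parts. Let the new lengths be $i_h\in[0;\ell]$ and $j_h\in[1;\ell]$. It appends the shortened parts to a *virtual path*, which starts at the true initial vertex of $G$. This is possible because shortening preserves endpoints. Let $T_h$ be the length of the virtual path before round $h$. The value $z_h$ is defined by applying $C_0$ to the plant states of that path up to time $T_h$.

On virtual time, define
$$\pi(t)=-1\ \text{ for }t<i_0,\qquad\pi(t)=T_h\ \text{ for }T_h+i_h\le t<T_{h+1}+i_{h+1}.$$
This map is nondecreasing. In the first case $1\le t-\pi(t)\le\ell$. In the second,
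$$0\le t-\pi(t)<i_h+j_h+i_{h+1}\le3\ell.$$
The virtual edge at time $t$ has input $\bar u$ in the first case. In the second it has input $z_h$, which is the command of $C_0$ at time $\pi(t)$. The virtual path therefore projects to a trajectory of the $[0,3\ell]$-loop under $C_0$, and it satisfies the parity condition.

The real and virtual paths have the same largest priority in each round. Hence the real path satisfies the parity condition too. ∎

**Proof of Theorem 7.1.** Let $|U|=m$ and $X=X_0=Y=U\times U\times[1;g]$, with the identity output and the discrete metric. Define $S^\circ$ by
$$\mathbf{Post}_u(v,w,e)=\{u\}\times U\times[1;g].$$
Write outputs as $y_t=(v_t,w_t,e_t)$. In this plant $v_{t+1}$ is the input applied at time $t$, while $w_t$ and $e_t$ are uncontrolled.

Let $\Omega$ consist of the sequences for which some $[A,B+p-1]$-schedule $\pi$ satisfies $v_{t+1}=w_{\pi(t)}$ for all $t$, where $w_i=\bar u$ for $i<0$. This set is $\omega$-regular, because a finite automaton can store the last $B+p$ values of $w$ and guess $t-\pi(t)$. The controller $u_t=w_t$ enforces $\Omega$ in the $[A,B+p-1]$-loop. By (C), some strategy $\sigma$ enforces $\Omega$ on $M$.

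Put
$$k=\lfloor B/p\rfloor+1,\qquad T=kp,\qquad t_j=(j+1)p-1\quad(0\le j<k).$$
For $z=(z_0,\dots,z_k)\in U^{k+1}$, let $w^z_t=z_{\min\{\lfloor t/p\rfloor,k\}}$. We will find a different state of $M$ for each pair $(z,e)\in U^{k+1}\times[1;g]$.

*Step 1: a relation on words.* Write $z\trianglelefteq z'$ if there is a nondecreasing $\rho:[0;k]\to[0;k]$ with $\rho(j)\ge j$ and $z_j=z'_{\rho(j)}$ for all $j$. This forces $z_k=z'_k$. We claim that
$$z\trianglelefteq z'\ \text{ and }\ z'\trianglelefteq z\quad\Longrightarrow\quad z=z'.\tag{11.2}$$
Otherwise, let $j<k$ be the last index at which the words differ. A map $\rho$ witnessing $z\trianglelefteq z'$ has $\rho(j)>j$. So $(z_j,\dots,z_k)$ is obtained from $(z'_{j+1},\dots,z'_k)=(z_{j+1},\dots,z_k)$ by deleting and repeating letters. These operations cannot increase the number of changes between adjacent letters, so $z_j=z_{j+1}$. By symmetry $z'_j=z'_{j+1}$. Hence $z_j=z'_j$, a contradiction.

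*Step 2: signatures.* For an output sequence $y$, define
$$\operatorname{sig}(y)=(v_{t_0+B+1},\dots,v_{t_{k-1}+B+1},w_T)\in U^{k+1}.$$
Since $t_0+B+1=p+B\ge T$, the signature depends only on $y_T,y_{T+1},\dots$. We have
$$y\in\Omega\ \text{ and }\ w_t=w^z_t\ \ (0\le t\le T+B)\quad\Longrightarrow\quad\operatorname{sig}(y)\trianglelefteq z.\tag{11.3}$$
Indeed, a schedule witnessing $y\in\Omega$ satisfies $jp\le\pi(t_j+B)\le T+B$ for $j<k$. Take $\rho(j)=\min\{\lfloor\pi(t_j+B)/p\rfloor,k\}$ for $j<k$, and $\rho(k)=k$.

Let $P_z$ be the following property of a sequence $y_T,y_{T+1},\dots$: if $w_t=z_k$ for all $t\in[T;T+B]$, then $\operatorname{sig}(y)\trianglelefteq z$. Say that a state of $M$ *secures* $z$ if some strategy started in that state enforces $P_z$, with time counted from $T$.

*Step 3: a state for each pair.* Fix $(z,e)$. Let $E$ be the set of output sequences with $w_t=w^z_t$ for $t\le T$ and $e_T=e$. Let $Z$ be the set of states occupied at time $T$ by runs of $M$ that follow $\sigma$ and have outputs in $E$. Every state in $Z$ secures $z$: continue $\sigma$ from a history that reaches it, and apply (11.3).

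We claim that some $\mu(z,e)\in Z$ has the following property:
$$\text{if }\mu(z,e)\text{ secures }z'\text{ and }z'_k=z_k,\text{ then }z\trianglelefteq z'.\tag{11.4}$$
Suppose not. Then every state in $Z$ secures some $z'$ with $z'_k=z_k$ and $z\not\trianglelefteq z'$. This includes the case $Z=\emptyset$. Modify $\sigma$ so that, if the outputs up to time $T$ satisfy the conditions defining $E$, it switches to a strategy enforcing such a $P_{z'}$ from the current state.

Let $F$ be the set of sequences with $\operatorname{sig}(y)=z$ and $w_t=z_k$ for all $t\in[T;T+B]$. The modified strategy enforces
$$\Omega'=(\Omega\setminus E)\cup(E\setminus F).$$
Membership in $E$ and in $F$ depends only on a prefix of fixed length, so $\Omega'$ is $\omega$-regular. By (S), some controller $C$ enforces $\Omega'$ in the $[A,B]$-loop of $S^\circ$.

Consider the trajectory $y$ under $C$ with $\pi(t)=t-B$, $v_0=\bar u$, $w=w^z$, and $e_t=e$ for all $t$. Let $u_t$ be its commands, so that $v_{t_j+B+1}=u_{t_j}$.

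Fix $j<k$. Consider a second trajectory under $C$, with the same schedule, that agrees with $y$ up to time $t_j$. After that time let $w_t=z_j$ forever, and choose $e_T\ne e$. This is possible because $t_j<T$ and $g\ge2$. The second trajectory lies outside $E$, hence in $\Omega$. Its $w$-sequence is $w^{\tilde z}$, where $\tilde z=(z_0,\dots,z_j,z_j,\dots,z_j)$. By (11.3), entry $j$ of its signature is $z_j$. That entry is also its command at time $t_j$, which equals $u_{t_j}$ because the two histories agree up to $t_j$.

Thus $u_{t_j}=z_j$ for all $j<k$, and $\operatorname{sig}(y)=z$. It follows that $y\in E\cap F$, which contradicts $y\in\Omega'$. This proves (11.4).

*Step 4: counting.* Suppose that $\mu(z,e)=\mu(z',e')$. The output of this state shows that $z_k=z'_k$ and $e=e'$. The state secures both $z$ and $z'$, so (11.4) gives $z\trianglelefteq z'$ and $z'\trianglelefteq z$. By (11.2), $z=z'$. Therefore $M$ has at least
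$$g\,m^{k+1}=n\,m^{\lfloor B/p\rfloor}$$
states. ∎
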